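# A Converse to the Curse of Concentration: Robust Classifiers or Pseudo-Concentrated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Concentration of measure makes every classifier vulnerable to adversarial perturbations. We ask whether anything else about a distribution can have this effect on all *efficient* classifiers. In Euclidean space we show that nothing else can, up to Gaussian noise and computational indistinguishability.

Take any distribution on $\mathbb R^n$ with polynomially bounded support, a perturbation budget $r$, and a constant $\eta>0$. We prove that either some efficient, nontrivial classifier withstands perturbations of length $r$ on almost all instances, or the data plus Gaussian noise of standard deviation $\sigma=n^\eta r$ is indistinguishable from the output of a smooth generative model that is concentrated at scale $\sigma$. In the second case, a single efficient black-box attack breaks every efficient classifier on the noisy data with perturbations of length $O(\sigma)$. Indistinguishability cannot be replaced by statistical closeness.

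The dichotomy follows from a structure theorem. Every such distribution can be partitioned, efficiently and robustly, into cells each of which either has tiny mass or looks concentrated after noise.

## 1 Introduction

A classifier is robust if a small change to a typical instance does not change its prediction. Mahloujifar, Diochnos and Mahmoody [MDM19] showed that the distribution of instances can rule out robustness before any learning takes place. If the distribution is concentrated, then almost every instance is close to every set of noticeable measure, and hence to the error region of any imperfect classifier. They proposed studying whether natural data is concentrated. Following Fawzi, Fawzi and Fawzi [FFF18], they also noted that it would suffice to exhibit the data as a smooth image of a concentrated distribution.

Concentration is a statement about all measurable sets, but the classifiers we can use are efficient. A distribution can be very far from concentrated and still defeat every efficient classifier (Remark 5.3). So learning that data is not concentrated would not tell us that robustness is attainable. This raises the following question.

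> *Which distributions make all efficient classifiers vulnerable? Is concentration of measure always the reason?*

**Related prior work.** Sufficient conditions for vulnerability come from isoperimetric, concentration and transport inequalities [GMF+18, FFF18, MDM19, Doh19]. For product and Gaussian measures, the resulting attacks can be made efficient [MM19, EMM20, BEMN25]. Mahloujifar et al. [MZME19] estimate concentration empirically by searching over simple sets. Our results say what follows if no efficient set witnesses a lack of concentration. Pal, Sulam and Vidal [PSV23] give necessary conditions for the existence of a robust classifier, with no restriction on its complexity.

Bubeck et al. [BLPR19] and Degwekar, Nakkiran and Vaikuntanathan [DNV19] construct tasks in which robustness fails for computational reasons. The closest earlier result in spirit is the win-win theorem of [DNV19], which derives cryptographic primitives from such tasks. It does not describe the geometry of the data. Garg et al. [GJMM20] show that hardness can also help the defender. We know of no earlier theorem that derives a concentrated model of the data from the vulnerability of efficient classifiers.

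### 1.1 Our Results

Let $X\sim\mu$ be the instance, and let $Z$ be an independent standard Gaussian vector. Fix small constants $\varepsilon,\eta>0$.

**Theorem 1.1 (Informal).** *Let $\mu$ be any distribution on a ball of radius $r\cdot\mathrm{poly}(n)$, and let $\sigma=n^\eta r$. For every $s$, at least one of the following holds.*

1. *A classifier of size $s\cdot\mathrm{poly}(n)$ gives each of two labels probability at least $\varepsilon$. On a $1-o(1)$ fraction of instances, no perturbation of length $r$ changes its prediction.*
2. *There is an invertible generator $G$ of size $\mathrm{poly}(n)$ such that $G(Z)$ is concentrated at scale $\sigma$, and no circuit of size $s$ distinguishes $G(Z)$ from $X+\sigma Z$ with advantage above $\varepsilon+o(1)$.*

Corollary 4.2 is the formal statement. The size of the generator does not depend on $s$, so it fools tests that are large enough to run it. This lets us transfer an attack from the model to the data and obtain an equivalence (Theorem 5.2).

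**Theorem 1.2 (Informal).** *For data with Gaussian noise, the following are equivalent, up to factors $n^\eta$ in the noise level and the budget.*

1. *Every efficient nontrivial classifier has adversarial examples on a small constant fraction of instances.*
2. *The data is indistinguishable from the output of a smooth generator.*
3. *One efficient black-box attack finds adversarial examples for every efficient nontrivial classifier, on almost all instances.*

Thus the generative route to impossibility suggested in [FFF18, MDM19] is complete in this setting: whenever its conclusion holds, a generator that explains it exists.

**The structure of an arbitrary distribution.** Both results follow from Theorem 4.1, which assumes only bounded support. It partitions almost all of $\mu$ into cells that an efficient classifier recognizes robustly. Each cell either has mass below a prescribed inverse polynomial or has its own smooth generator.

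**The idea of the proof.** The usual way to build an indistinguishable model is a minimax argument, as in the dense model theorem [RTTV08]. That does not apply directly here. Every point mass is concentrated, so every distribution is a mixture of concentrated ones.

Instead we build the model explicitly. Along the path $Y_t=Z+tX$, we move each point with the velocity given by the best constant-degree polynomial predictor of $X$ from $Y_t$. This polynomial may be far from the conditional expectation. But if efficient Lipschitz functions concentrate, then efficient smooth functions obey a Poincaré-type inequality. Iterating it shows that every efficient test, averaged over the noise, is close to a polynomial in $X$. The residual of a least-squares predictor is orthogonal to polynomials, so no efficient test sees it. The same inequality bounds the cumulants of $X$, which makes the flow smooth.

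**Origin of the tools.** The flow is a form of rectified flow [LGL23], and polynomial denoisers are used for distribution learning in [GKL24]. Iterating a Poincaré inequality to bound moment tensors appears in [KS17], and Appell polynomials are used to study Poincaré constants in [BK26]. We use the diagram formula of [GS86] and a contraction bound of the kind proved in [MS12]. The partition uses region growing [LR99] and the charging argument of expander decomposition [KVV04]. Austin [Aus18] decomposes measures on Hamming spaces into concentrated pieces, without computational constraints. See [HKK+26] for other settings in which low-degree moments imply indistinguishability after noise.

**Scope.** The metric is Euclidean and the circuits are nonuniform. The model and the attack concern noisy data. The noise has standard deviation $\sigma$ in each coordinate, so its length is about $\sigma\sqrt n$. We do not know how far it can be reduced. Like concentration itself, our statements do not involve a ground truth: the robust classifier is nontrivial, but need not compute a prescribed concept.

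## 2 Preliminaries

### 2.1 Basic Concepts and Notation

We write $\gamma$ for the standard Gaussian measure and $\mu^\sigma$ for the law of $X+\sigma Z$. The Euclidean norm of a vector or tensor is $|\cdot|$, and the operator norm is $\|\cdot\|$. For a random tensor $T$, we put $\|T\|_2=(\mathbf E|T|^2)^{1/2}$. The letter $C$ and the exponents in $\mathrm{poly}(n)$ depend only on parameters declared constant. The dimension $n$ is sufficiently large in terms of those parameters.

A *circuit* has real inputs, real constants, and unit-cost gates for $+,-,\times,\div$ and comparison. A *test* is a circuit with output in $\{0,1\}$. We write $\nu\approx_{s,\delta}\nu'$ if the acceptance probabilities under $\nu$ and $\nu'$ differ by at most $\delta$ for every test of size $s$. The same bound then holds for randomized tests, by fixing their randomness.

### 2.2 Robustness, Concentration and Generators

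**Definition 2.1 (Prediction-change risk).** The *prediction-change (PC) risk* of a classifier $h$ under $\mu$ at budget $b$ is
$$\Pr_{x\sim\mu}\big[\exists x':\ |x-x'|\le b,\ h(x')\ne h(x)\big].$$
A binary classifier is *$\varepsilon$-balanced* if each label has probability at least $\varepsilon$.

If $h$ has PC risk $\delta$, then the error region $h^{-1}(1)$ has adversarial risk, in the sense of [MDM19], at most its ordinary risk plus $\delta$. So a balanced classifier with small PC risk also refutes the error-region form of the curse.

**Definition 2.2 (Concentration of efficient functions).** Let $\mu$ be supported in the centered ball of radius $D$. A $1$-Lipschitz function $\Phi:\mathbb R^n\to\mathbb R$ has *cost* $S$ if a circuit of size $S$ approximates it within $1/n$ on the ball of radius $2D$. We call $\mu$ *$(S,\delta)$-concentrated* if, for every such $\Phi$, the value $\Phi(X)$ is within $1$ of a median with probability at least $1-\delta$.

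**Definition 2.3 (Smooth generators).** Let $R=(\ln n)^{2/3}$. A bijection $G:\mathbb R^n\to\mathbb R^n$ is a *$(\sigma,\delta)$-generator of size $S$* if the following hold.

1. **Efficiency.** Circuits of size $S$ compute $G$ exactly and $G^{-1}$ within $4^{-n}$.
2. **Smoothness.** Every $z$ outside a set of Gaussian measure at most $\delta$ is *regular*, meaning that $|G(z)-G(z')|\le2\sigma|z-z'|$ whenever $|z-z'|\le R$.

Write $G(\gamma)$ for the law of $G(Z)$. It is concentrated in the ordinary sense. Indeed, if a Borel set has measure at least $1/2$, Gaussian concentration applied to its preimage shows that its $2\sigma b$-expansion has measure at least $1-e^{-b^2/2}-\delta$, for every $b\le R$.

### 2.3 Appell Polynomials and Some Bounds

We call the indices of a tensor its *legs*, and write $T[A]$ for the contraction of the last legs of $T$ with all legs of $A$.

For a random vector $Y$ with $\Lambda(\theta)=\ln\mathbf E e^{\langle\theta,Y\rangle}$ finite everywhere, the *cumulants* and *Appell polynomials* are
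$$\kappa_j=\nabla^j\Lambda(0),\qquad A_j(y)=\nabla_\theta^j\,e^{\langle\theta,y\rangle-\Lambda(\theta)}\big|_{\theta=0}.$$
The entries of $A_0,\dots,A_K$ span the polynomials of degree at most $K$. For $j\ge1$ and symmetric $T$,
$$\mathbf E A_j(Y)=0,\qquad \nabla\langle T,A_j\rangle=j\,T[A_{j-1}].\tag{1}$$
Differentiating $\exp(\Lambda(\sum_i\theta_i)-\sum_i\Lambda(\theta_i))$ at zero gives the diagram formula
$$\mathbf E\big[A_{j_1}(Y)\otimes\dots\otimes A_{j_m}(Y)\big]=\sum_\pi\bigotimes_{I\in\pi}\kappa_{|I|}.\tag{2}$$
Here $\pi$ ranges over the partitions of the legs in which every block meets at least two factors.

For a tensor with at least two legs, let $\|T\|_*$ be the largest operator norm of a matrix obtained by splitting the legs into two nonempty groups. Such a matrix is a *flattening* of $T$.

**Lemma 2.4 (Contraction).** *Contract $T$ and $T'$ along at least one pair of legs, so that each keeps at least one free leg. The result has $\|\cdot\|_*$-norm at most $\|T\|_*\|T'\|_*$.*

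*Proof.* Split the free legs into rows and columns, both nonempty. After transposing if necessary, $T$ has a row leg and $T'$ has a column leg. Flatten $T$ with the shared legs added to its columns, and $T'$ with the shared legs added to its rows. The matrix in question is $(T\otimes\mathrm{Id})(\mathrm{Id}\otimes T')$. ∎

**Lemma 2.5 (One step of a flow).** *Let $\phi:\mathbb R^n\to\mathbb R^n$ be $C^2$. Suppose that $\phi$ and its first and second derivatives along unit vectors have length at most $B$. Put $\phi^\dagger(z)=\langle\phi(z),z\rangle-\operatorname{div}\phi(z)$. If $0<\beta nB\le1/2$, then every measurable $u:\mathbb R^n\to[0,1]$ satisfies*
$$\big|\mathbf E u(Z+\beta\phi(Z))-\mathbf E[u(Z)(1+\beta\phi^\dagger(Z))]\big|\le C\beta^2n^2B^2.$$

*Proof.* The map $T=\mathrm{id}+\beta\phi$ is a diffeomorphism. By change of variables, the second expectation equals $\mathbf E[u(TZ)(1+\beta\phi^\dagger(TZ))L(Z)]$, where
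$$L(z)=e^{-\beta\langle\phi(z),z\rangle-\beta^2|\phi(z)|^2/2}\det(\mathrm{Id}+\beta\nabla\phi(z)).$$
Let $d=\beta\phi^\dagger(z)$, so $|d|\le\beta B(|z|+n)$. Then $\ln L=-d+d_1$ with $|d_1|\le2n\beta^2B^2\le1$. Also $\beta\phi^\dagger(Tz)=d+d_2$ with $|d_2|\le\beta^2B^2(|z|+n+1)$. Hence
$$|(1+d+d_2)L-1|\le C(d^2+|d_1|+|d_2|)e^{2|d|}.$$
Since $e^{2|d|}\le e^{1+|z|/n}$, the expectation of the right side is at most $C\beta^2n^2B^2$. ∎

## 3 Smooth Generators from Concentration of Efficient Functions

In this section we prove our main technical result.

**Theorem 3.1 (From efficient concentration to a generator).** *For all constants $\eta\in(0,1/2]$ and $a\ge1$, there is a constant $c$ with the following property. Let $s\ge1$ and $\sigma\ge n^\eta$. Suppose that $\mu$ is supported in the ball of radius $n^a$ and is $(sn^c,n^{-c})$-concentrated. Then there is a $(\sigma,n^{-a})$-generator $G$ of size $n^c$ such that*
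$$\mu^\sigma\approx_{s,n^{-a}}G(\gamma).$$
*Moreover, $G$ depends on $\mu$ only through its moments up to a constant order.*

**Parameters.** Put
$$\tau=n^{-\eta},\qquad D=n^a,\qquad B=D+n^4,\qquad \zeta=n^{-a-1}/B.$$
Choose constant integers $K,q\ge2$, and then $k>2qK$, so that
$$n\tau^{K+1}\le\zeta,\qquad n^2B\tau^q\le\zeta,\qquad n^{K/2}\tau^k\le\tau^{K+1}.\tag{3}$$
Call a test *small* if it has size $s+\mathrm{poly}(n)$, for a fixed polynomial large enough to cover the tests built in Section 3.3. That polynomial does not depend on $c$, which is chosen last. Throughout the section, $\mu$ satisfies the hypothesis of the theorem and $0\le t\le\tau$.

Let $Pu(y)=\mathbf E u(y+Z)$. The entries of $\nabla^jPu(y)$ are the Hermite coefficients $\mathbf E[u(y+Z)H_\alpha(Z)]$ with $|\alpha|=j$. Parseval's identity reads
$$P(uu')=\sum_{j\ge0}\frac{\langle\nabla^jPu,\nabla^jPu'\rangle}{j!}.\tag{4}$$
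In particular, $|\nabla^jPu|\le\sqrt{j!}$ for every test $u$.

### 3.1 A Poincaré Inequality for Efficient Functions

The hypothesis concerns only globally Lipschitz functions. Taking logarithms lets us extend it to functions whose derivatives are small merely on average.

**Lemma 3.2 (From concentration to a Poincaré inequality).** *Let $f(x)=p(x)+(\partial^\alpha Pu)(tx)$, where $p$ is a polynomial of degree less than $k$, $u$ is a small test, and $|\alpha|\le K+1$. Then*
$$\|f(X)-\mathbf Ef(X)\|_2\le C\Big(\tau^k+\sum_{l=1}^{k-1}\|\nabla^lf(X)\|_2\Big).$$
*For $f=p$, the term $\tau^k$ can be omitted.*

*Proof.* We have $|\nabla^kf|\le C_0\tau^k$ everywhere, with $C_0=\sqrt{(k+K+1)!}$. Let $m$ be a median of $f(X)$, and define
$$w=C_0\tau^k+\sum_{l=1}^{k-1}|\nabla^lf|,\qquad\Phi_0=\ln w,\qquad\Phi_\pm=\ln\big(w+(f-m)_\pm\big).$$
Along a line of unit speed, $w$ changes at rate at most $\sum_{l=2}^k|\nabla^lf|\le w-|\nabla f|$. So all three functions are $1$-Lipschitz.

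We check that they have cost $s\cdot\mathrm{poly}(n)$. Round the input to a grid of spacing $n^{-2}$, which changes each value by at most $1/(2n)$. There are $2^{O(n\log n)}$ relevant grid points. At each of them, every required derivative of $Pu$ is the mean of a variable $u(tx+Z)H_{\alpha'}(Z)$ of variance at most $C$. A median of means over $\mathrm{poly}(n)$ samples estimates it to any fixed inverse-polynomial accuracy, with failure probability $2^{-n^2}$. Hence one fixed sample works at all grid points. This accuracy suffices because $w\ge\tau^k$. Square roots and logarithms are approximated by bisection, which takes polynomially many steps because each $\Phi$ varies by $O(D)$ over the grid.

So each of the three functions is within $1$ of its median except with probability $n^{-c}$. Let $\ln w_*$ be this median of $\Phi_0$. By Markov's inequality, $w_*\le2\mathbf Ew(X)$.

With positive probability we have simultaneously that $f\le m$, that $w\le ew_*$, and that $\Phi_+$ is within $1$ of its median. That median is therefore at most $\ln w_*+2$. The same argument applies to $\Phi_-$. Thus $|f(X)-m|\le e^3w_*$ except with probability $2n^{-c}$.

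Choose $x_0$ in the support with $|f(x_0)-m|\le e^3w_*$ and $w(x_0)\le ew_*$. Taylor's theorem gives $|f(x)-f(x_0)|\le(2D)^kew_*$ throughout the support. If $n^{-c}\le(2D)^{-2k}$, we conclude that
$$\|f(X)-m\|_2\le Cw_*\le C\,\mathbf Ew(X),$$
which proves the inequality. For the last assertion, take $u=0$ and apply the inequality to arbitrarily large multiples of $p$. ∎

**Lemma 3.3 (Bounded cumulants).** *The cumulants of $X$ satisfy $\|\kappa_j\|_*\le C$ for $2\le j\le2qK$.*

*Proof.* First, $\|\langle T,A_j(X)\rangle\|_2\le C|T|$ for $j\le2qK$. To see this, assume that $T$ is symmetric and use induction on $j$. By (1), the entries of the $l$th derivative are constant multiples of $\langle T',A_{j-l}\rangle$, where the slices $T'$ satisfy $\sum|T'|^2=|T|^2$. Lemma 3.2 completes the induction.

Consequently, $\mathbf E[A_i(X)\otimes A_l(X)]$ has operator norm at most $C$ as an $n^i\times n^l$ matrix. By (2), it equals the corresponding flattening of $\kappa_{i+l}$ plus a constant number of tensor products of flattenings of lower cumulants. Induction on $i+l$ finishes the proof. ∎

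### 3.2 Polynomial Denoisers Fool Efficient Tests

Let $Y=Y_t=Z+tX$. Let $v=v_t:\mathbb R^n\to\mathbb R^n$ be the polynomial of degree at most $K$ that minimizes $\mathbf E|X-v(Y)|^2$. It depends only on the first $2K$ moments of $\mu$.

From now on, $A_j$ denotes the Appell polynomials of $Y$, while $\kappa_j$ still denotes the cumulants of $X$. The cumulants of $Y$ are $\mathrm{Id}+t^2\kappa_2$ in order two and $t^j\kappa_j$ in each order $j\ge3$. Write
$$v=\mathbf EX+\sum_{j=1}^KV_j[A_j],$$
where $V_j$ has one output leg and $j$ symmetric input legs.

**Lemma 3.4 (Decay of coefficients).** *For $1\le j\le K$ and every coordinate $i$,*
$$\|V_j\|_*\le C\tau^j\qquad\text{and}\qquad\|\nabla^jv_i(Y)\|_2\le C\tau^j.$$

*Proof.* At $t=0$ all $V_j$ vanish. For $t>0$, put $\Gamma=\max_j\|V_j\|_*/t^j$. The normal equations are
$$\sum_{j=1}^K\mathbf E\big[V_j[A_j(Y)]\otimes A_l(Y)\big]=\mathbf E[X\otimes A_l(Y)]=t^l\kappa_{l+1}\qquad(1\le l\le K).$$
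The last equality follows by differentiating $\mathbf E[Xe^{\langle\theta,Y\rangle-\Lambda_Y(\theta)}]=(\nabla\Lambda_X)(t\theta)$.

Expand the left side by (2), and split each block of size two into $\mathrm{Id}$ and $t^2\kappa_2$. The terms that use only identity blocks sum to $l!\,V_l$.

In any other term, the cumulants of $X$ occupy $b\ge1$ legs of $A_j$ and $b'\ge1$ legs of $A_l$, with $j-b=l-b'$. Attach the blocks to $V_j$ one at a time. The output leg stays free, and so does at least one leg of each new block. By Lemmas 2.4 and 3.3, the term has norm at most $C\Gamma t^{j+b+b'}\le C\Gamma t^{l+2}$. Hence $\Gamma\le C+Ct^2\Gamma$, and so $\Gamma\le C$.

For the second bound, the $i$th slice of $V_l$ has Euclidean norm at most $\|V_l\|_*$. By (2), each matrix $\mathbf E[A_m(Y)\otimes A_m(Y)]$ with $m\le K$ has norm at most $C$. Now differentiate using (1), noting that only terms with $l\ge j$ remain. ∎

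For a test $u$ and a vector field $\phi$, define
$$\Delta_u(\phi)=\mathbf E\big[u(Y)\big(\langle X-\phi(Y),Z\rangle+\operatorname{div}\phi(Y)\big)\big].$$
By Lemma 2.5, this is the first-order difference that $u$ sees between moving $Y$ with velocity $X$ and with velocity $\phi(Y)$.

**Lemma 3.5 (The residual is invisible).** *Every small test $u$ satisfies $|\Delta_u(v)|\le Cn\tau^{K+1}$.*

*Proof.* For a polynomial $p$ of degree at most $K$,
$$\mathbf E\big[u(y+Z)\big(Z_ip(y+Z)-\partial_ip(y+Z)\big)\big]=\sum_{j=0}^K\frac{\langle\nabla^jPp(y),\nabla^j\partial_iPu(y)\rangle}{j!}.$$
For smooth compactly supported $u$, this follows from Gaussian integration by parts and (4). Both sides are continuous in $u\in L^2(N(y,\mathrm{Id}))$, so it holds for tests too. Therefore $\Delta_u(v)=\sum_iL_i(\partial_iPu)$, where
$$L_i(F)=\mathbf E[X_iF(tX)]-\sum_{j=0}^K\frac{\mathbf E\langle\nabla^jPv_i(tX),\nabla^jF(tX)\rangle}{j!}.$$

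By (4) and the normal equations, $L_i(Pp)=\mathbf E[(X_i-v_i(Y))p(Y)]=0$ whenever $\deg p\le K$. Since $P$ is a bijection on these polynomials, $L_i$ vanishes on all of them.

Using the Appell polynomials of $tX$ and (1), choose a polynomial $Q$ of degree at most $K$ such that $\Psi=\partial_iPu-Q$ satisfies
$$\mathbf E\,(\nabla^j\Psi)(tX)=0\qquad(0\le j\le K).$$
Put $e_j=\|(\nabla^j\Psi)(tX)\|_2$. For $K<j\le K+k$, the polynomial contributes nothing, so $e_j\le C$. For $j\le K$, apply Lemma 3.2 to each of the $n^j$ entries of $x\mapsto(\nabla^j\Psi)(tx)$ and sum the squares. This gives
$$e_j\le C\Big(n^{K/2}\tau^k+\sum_{l=1}^{k-1}\tau^le_{j+l}\Big).$$
By (3) and downward induction, $e_j\le C\tau^{K+1-j}$ for $0\le j\le K$.

Finally, $\|X_i-v_i(Y)\|_2^2\le\operatorname{Var}X_i\le C$. Cauchy–Schwarz, Jensen's inequality and Lemma 3.4 give
$$|L_i(\partial_iPu)|=|L_i(\Psi)|\le\|X_i-v_i(Y)\|_2\,e_0+\sum_{j=1}^K\|\nabla^jv_i(Y)\|_2\,e_j\le C\tau^{K+1}.$$
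Summing over $i$ proves the lemma. ∎

### 3.3 Constructing the Generator

We next bound the derivatives of $v$ in operator norm. Let $M_0=\operatorname{diag}(v-\mathbf EX)$. For $l\ge1$, let $M_l$ be $\nabla^lv$ viewed as an $n\times n^l$ matrix. Define
$$J(y)=\max_{0\le l\le K}\|M_l(y)\|,\qquad W(y)=W_t(y)=\sum_{l=0}^K\operatorname{tr}\big[(M_l(y)M_l(y)^\top)^q\big].$$
The function $W$ is a polynomial of constant degree, and $J^{2q}\le W\le(K+1)nJ^{2q}$.

The derivative of $M_l$ along a unit vector has norm at most $\|M_{l+1}\|$, its second derivatives have norm at most $\|M_{l+2}\|$, and $M_l=0$ for $l>K$. It follows that the first and second derivatives of $W$ along unit vectors are at most $CnW$ in absolute value, and that
$$J(y')\le e^{|y-y'|}J(y).\tag{5}$$

**Lemma 3.6 (Small derivatives at typical points).** *We have $\mathbf EW(Y)\le Cn\tau^{2q}$.*

*Proof.* Each $M_l$ is a sum of at most $K$ matrices of the form $M=T[A_m(Y)]$, with $m\le K$ and $\|T\|_*\le C\tau$. For $l\ge1$ this follows from Lemma 3.4. For $l=0$, also contract the output leg of $V_j$ with the diagonal tensor $\sum_i\mathbf e_i^{\otimes3}$, which has $\|\cdot\|_*$-norm $1$. By the triangle inequality for the Schatten norm, it suffices to treat one such $M$.

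By (2), $\mathbf E(MM^\top)^q$ is a sum of a constant number of contractions. Each consists of a chain of $2q$ copies of $T$, together with cumulants of $Y$ of order at most $2qK$. Every cumulant meets at least two copies.

Assemble such a contraction from left to right. After adding a copy of $T$, attach one at a time the cumulants for which it is the earliest copy they meet. The first row leg stays free throughout. Each new cumulant keeps a leg for a later copy, and each new copy keeps its outgoing matrix legs. So Lemma 2.4 applies at every step. The resulting $n\times n$ matrix has norm at most $C\tau^{2q}$, and hence trace at most $Cn\tau^{2q}$. ∎

*Proof of Theorem 3.1.* Fix a $C^2$ piecewise polynomial $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define
$$\tilde v_t=\mathbf EX+\chi(W_t/n^2)\,(v_t-\mathbf EX).$$
Where $W\le2n^2$, we have $J\le n$ and $|v-\mathbf EX|\le n^{3/2}$. The first two derivatives of $\chi(W/n^2)$ are bounded by $Cn$ and $Cn^2$. So $\tilde v_t$ satisfies the bounds of Lemma 2.5 with our choice of $B$.

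The cutoff is rarely active. By Cauchy–Schwarz and Lemma 3.6,
$$|\Delta_u(\tilde v)-\Delta_u(v)|\le\mathbf E\big[\mathbf 1_{W(Y)>n^2}\big(\sqrt n\,J(Y)|Z|+nJ(Y)+nB\big)\big]\le CnB\tau^q.$$
Together with Lemma 3.5 and (3), this gives $|\Delta_u(\tilde v)|\le C\zeta$ for every small test $u$.

Let $N=\lceil n^2B^2/\zeta\rceil$, $\beta=1/(\sigma N)$ and $t_i=i\beta$. Define
$$T_i=\mathrm{id}+\beta\tilde v_{t_i},\qquad G_j=T_{j-1}\circ\dots\circ T_0,\qquad G=\sigma G_N.$$

**Efficiency.** Each $T_i$ has polynomial size. The map $\beta\tilde v_{t_i}$ is bounded by $1/2$ and is $1/2$-Lipschitz. So $T_i$ is a bijection with a $2$-Lipschitz inverse, and $m$ fixed-point iterations compute that inverse within $2^{-m}$. Taking $m=O(N+n)$ at each step computes $G^{-1}$ within $4^{-n}$.

**Indistinguishability.** Apply Lemma 2.5 conditionally on $X=x$, once with $\phi\equiv x$ and once with $\phi=\tilde v_{t_i}(\cdot+t_ix)$. For every small test $u$,
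$$\big|\mathbf Eu(Y_{t_{i+1}})-\mathbf Eu(T_i(Y_{t_i}))\big|\le\beta|\Delta_u(\tilde v_{t_i})|+C\beta^2n^2B^2\le C\beta\zeta.$$
Let $g$ be either a test of size $s$ composed with multiplication by $\sigma$, or one of the tests $\mathbf 1[W_{t_j}>\tau^q]$. The tests $u=g\circ T_{j-1}\circ\dots\circ T_{i+1}$ are small. Summing over $i<j$, the differences telescope to
$$|\mathbf Eg(Y_{t_j})-\mathbf Eg(G_j(Z))|\le C\zeta\qquad(0\le j\le N).\tag{6}$$
Since $\sigma Y_{t_N}=X+\sigma Z$, the case $j=N$ proves that $\mu^\sigma\approx_{s,n^{-a}}G(\gamma)$.

**Smoothness.** Call step $j$ *bad* for $z$ if $W_{t_j}(G_j(z))>\tau^q$. By Lemma 3.6 and (6), each step is bad with probability at most $Cn\tau^q+C\zeta\le C\zeta$. By Markov's inequality, all $z$ outside a set of measure $CB\zeta\le n^{-a}$ have at most $N/B$ bad steps. Fix such a $z$.

At a step that is not bad, $J(G_j(z))\le\sqrt\tau$. By (5), $J\le e^{2R}\sqrt\tau\le1$ on the ball of radius $2R$ around $G_j(z)$. On that ball $W\le n^2$, so $\tilde v=v$ and $T_j$ is $(1+\beta)$-Lipschitz. At a bad step, $T_j$ is $(1+\beta B)$-Lipschitz. The product of all these factors is at most $e^{2\beta N}=e^{2/\sigma}\le2$.

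If $|z-z'|\le R$, induction on $j$ now gives $|G_j(z)-G_j(z')|\le2|z-z'|\le2R$ for all $j$. So $z$ is regular. ∎

## 4 Robust Partitions of Arbitrary Distributions

We now remove the concentration hypothesis. Whenever it fails, the function that witnesses the failure provides a robust cut.

**Theorem 4.1 (Decomposition into light and pseudo-concentrated cells).** *Fix constants $\eta\in(0,1]$ and $a\ge1$. Let $r>0$, $s\ge1$ and $\sigma\ge n^\eta r$. Let $\mu$ be any distribution supported in the ball of radius $n^ar$. There are disjoint Borel sets $\mathcal X_1,\dots,\mathcal X_M$, with $M\le\mathrm{poly}(n)$, and a classifier $h$ of size $s\cdot\mathrm{poly}(n)$ such that the following hold.*

1. **Coverage.** *The cells have total mass at least $1-n^{-\eta/3}$.*
2. **Robustness.** *If $x\in\mathcal X_i$ and $|x-x'|\le r$, then $h(x')=i$.*
3. **Heavy cells look concentrated.** *If $\mu(\mathcal X_i)>n^{-a}$, then $(\mu\,|\,\mathcal X_i)^\sigma\approx_{s,n^{-a}}G_i(\gamma)$ for some $(\sigma,n^{-a})$-generator $G_i$ of size $\mathrm{poly}(n)$.*

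*The polynomials depend only on $\eta$ and $a$.*

*Proof.* Rescale so that $r=n^{-\eta/2}$. Let $c$ be the constant of Theorem 3.1 for $\eta/2$ and $a$. Start with the support of $\mu$ as the only cell. While some cell has mass above $n^{-a}$ and its conditional distribution $\lambda$ is not $(sn^c,n^{-c})$-concentrated, split it as follows.

After a change of sign if necessary, there is a $1$-Lipschitz $\Phi$ of cost $sn^c$, with median $m$, such that $\lambda(\Phi>m+1)\ge n^{-c}/2$. For $0\le j\le L=\lfloor1/(4r)\rfloor$, put
$$\theta_j=m+1-4rj,\qquad p_j=\lambda(\Phi>\theta_j).$$
These probabilities lie between $n^{-c}/2$ and $1/2$. So for some $j<L$,
$$p_{j+1}\le n^{c/L}p_j\le(1+Cr\ln n)\,p_j.$$
Replace the cell by its *upper part* $\{\Phi>\theta_j\}$ and its *lower part* $\{\Phi\le\theta_{j+1}\}$, and discard the strip between them. To tell the parts apart, compare the circuit for $\Phi$ with the midpoint of the two thresholds. Since $r+1/n<2r$, the answer remains correct after any perturbation of length $r$.

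Every cell created has mass at least $n^{-a-c}/2$. So the process stops with at most $2n^{a+c}$ cells. The resulting decision tree is the classifier $h$, which proves Part 2. Each of its nodes has size $O(sn^c)$ regardless of depth, because Theorem 3.1 places no condition on how $\lambda$ is described. Part 3 follows from the stopping rule and Theorem 3.1.

For Part 1, charge each discarded strip to the upper part of its split, at a rate of at most $Cr\ln n$ per unit of mass. Each time a point falls in an upper part, the mass of its cell is at least halved. This happens at most $a\log_2n+1$ times. So the discarded mass is at most $Cr\ln^2n\le n^{-\eta/3}$. ∎

**Corollary 4.2 (Robustness or pseudo-concentration).** *In the setting of Theorem 4.1, for every $\varepsilon\in(0,1/4]$, at least one of the following holds.*

1. **A robust classifier exists.** *Some $\varepsilon$-balanced classifier of size $s\cdot\mathrm{poly}(n)$ has PC risk at most $n^{-\eta/3}$ under $\mu$ at budget $r$.*
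2. **The noisy data looks concentrated.** *Some $(\sigma,n^{-a})$-generator $G$ of size $\mathrm{poly}(n)$ satisfies $\mu^\sigma\approx_{s,\,\varepsilon+2n^{-\eta/3}}G(\gamma)$.*

*Proof.* Let $p$ be the largest mass of a cell. If $p\ge1-\varepsilon-n^{-\eta/3}$, then conditioning on that cell changes $\mu$ by at most $\varepsilon+n^{-\eta/3}$ in total variation. Its generator gives Part 2.

Otherwise the remaining cells have total mass above $\varepsilon$. If $p\ge\varepsilon$, give one label to the largest cell and the other label to the rest. If $p<\varepsilon$, collect cells until their mass first reaches $\varepsilon$, and give them one label. The other cells have mass at least $1-2\varepsilon-n^{-\eta/3}\ge\varepsilon$. In both cases, Part 1 follows from coverage and robustness. ∎

## 5 Evasion Attacks from Pseudo-Concentration

We use the following result of Beigi et al. [BEMN25, Section 5]. There is a randomized algorithm in the real-number model with these properties. Given $\varepsilon\le1/2$ and a membership oracle for a set $\mathcal S$ with $\gamma(\mathcal S)\ge\varepsilon$, it maps $Z\sim\gamma$ to a point $Z'\in\mathcal S$ in expected time $\mathrm{poly}(n/\varepsilon)$, and $\mathbf E|Z-Z'|^2=O(\ln(1/\varepsilon))$.

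**Lemma 5.1 (From a generator to an attack).** *Fix a constant $\xi\in(0,1/2]$. Let $G$ be a $(\sigma,\delta)$-generator of polynomial size. There are a randomized oracle circuit $\mathcal A$ of polynomial size and a polynomial $p$, depending only on $\xi$ and the size of $G$, with the following property. Suppose that $\nu\approx_{sp(n),\delta'}G(\gamma)$, and that $\mathcal E$ is decided by a test of size $s$ and has $\nu(\mathcal E)\ge\delta'+\xi$. Then, on input $y\sim\nu$, the attacker $\mathcal A^{\mathcal E}$ finds $y'\in\mathcal E$ with $|y-y'|=O_\xi(\sigma)$, with probability at least $1-\delta-\delta'-\xi$.*

*Proof.* The attacker approximates $G^{-1}(y)$ and adds Gaussian noise of standard deviation $2^{-n}$, obtaining $\tilde z$. It runs the algorithm of [BEMN25] on $\tilde z$ with $\mathcal S=G^{-1}(\mathcal E)$, stopping after polynomially many steps. If the algorithm returns $z'$, the attacker outputs $G(z')$. By indistinguishability, $\gamma(\mathcal S)\ge\xi$.

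Suppose first that $y=G(Z)$. The added noise hides the inversion error of $4^{-n}$, so $\tilde z$ is within $o(1)$ of $\gamma$ in total variation. Also $|\tilde z-Z|\le1$ with probability $1-o(1)$. By Markov's inequality, with probability at least $1-\xi$ the algorithm stops in time and $|Z-z'|=O_\xi(1)$, which is less than $R$. If $Z$ is also regular, then $|y-G(z')|=O_\xi(\sigma)$.

Whether the attack succeeds on $y$ is decided by a randomized test of size $sp(n)$. So replacing $G(\gamma)$ by $\nu$ lowers the success probability by at most $\delta'$. ∎

We can now state the equivalence. We normalize the scale of interest to $1$; other scales follow by rescaling the data.

**Theorem 5.2 (Characterization of the curse).** *Let $\mu_n$ be distributions on $\mathbb R^n$ supported in balls of polynomial radius. Read each statement below as holding for all constants $\eta\in(0,1]$ and $\varepsilon\in(0,1/4]$, all polynomials $s$, and all sufficiently large $n$, with $\sigma=n^\eta$. The three statements are equivalent.*

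1. **No robust classifier.** *Under $\mu_n^\sigma$, every $\varepsilon$-balanced classifier of size $s(n)$ has PC risk above $\varepsilon$ at budget $n^\eta\sigma$.*
2. **Pseudo-concentration.** *We have $\mu_n^\sigma\approx_{s(n),\varepsilon}G(\gamma)$ for a $(\sigma,\varepsilon)$-generator $G$ whose size is bounded by a polynomial independent of $s$.*
3. **A universal attack.** *One randomized oracle circuit of polynomial size does the following for every error region $\mathcal E$ that is decided in size $s(n)$ and has $\mu_n^\sigma(\mathcal E)\ge\varepsilon$. With probability at least $1-\varepsilon$, it moves $y\sim\mu_n^\sigma$ into $\mathcal E$ by a perturbation of length $O_\varepsilon(\sigma)$.*

*Proof.* Assume Statement 1, and fix $\eta,\varepsilon,s$. Put
$$\sigma_0=n^{\eta/3},\qquad r=n^{2\eta/3},\qquad\sigma_1=\sqrt{\sigma^2-\sigma_0^2}\ge n^{\eta/4}r.$$
Let $\lambda$ be $\mu_n^{\sigma_0}$ conditioned on a ball of polynomial radius and mass $1-o(1)$. Apply Corollary 4.2 to $\lambda$ with exponent $\eta/4$, balance $\varepsilon/2$, budget $r$ and noise $\sigma_1$. Its first alternative contradicts Statement 1 for the parameters $\eta/3$ and $\varepsilon/3$. So its second alternative holds. Since $\lambda^{\sigma_1}$ is within $o(1)$ of $\mu_n^\sigma$ in total variation and $\sigma_1\le\sigma$, Statement 2 follows.

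Assume Statement 2. Use it with error $\varepsilon/4$ and test size $s(n)p(n)$, where $p$ comes from Lemma 5.1. This is not circular, because the bound on the size of $G$ does not depend on the test size. Lemma 5.1 with $\xi=\varepsilon/2$ gives Statement 3.

Assume Statement 3, and apply it to both label regions of an $\varepsilon$-balanced classifier. With probability at least $1-2\varepsilon>\varepsilon$, both labels occur within distance $O_\varepsilon(\sigma)\le n^\eta\sigma$ of the instance. This gives Statement 1. ∎

**Remark 5.3 (Indistinguishability is necessary).** Let $\mu$ be uniform on $M=2\lceil n^{\ln n}\rceil$ points drawn independently from $\gamma$. Tests of size $s$ have VC dimension $\mathrm{poly}(s,n)$ [GJ95]. So with high probability, $\mu\approx_{s,o(1)}\gamma$ for some superpolynomial $s$. Then $\mu^\sigma$ is indistinguishable from a Gaussian for every $\sigma$, and Lemma 5.1 breaks all efficient balanced classifiers at budget $O(1+\sigma)$.

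However, with high probability the points are also at mutual distance at least $\sqrt n$. Label half of them $0$ and half of them $1$, and classify by the nearest point. For $\sigma\le n^{1/3}$, a union bound over the bisecting hyperplanes shows that this classifier has PC risk at most $Me^{-n/(32\sigma^2)}=o(1)$ under $\mu^\sigma$ at budget $\sqrt n/4$. Thus $\mu^\sigma$ is statistically far from every distribution concentrated at scale $\sigma$, and Corollary 4.2 would be false with total variation in place of indistinguishability.
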